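# Optimal Hypothesis Selection in One Pass and in $k$ Phases

Claude

*Autonomous unpublished manuscript*

## Abstract

In hypothesis selection, we see samples from an unknown distribution $P$ and must choose one of $n$ candidate distributions. Its total variation distance to $P$ should be at most $\alpha\cdot\mathsf{OPT}+\epsilon$, where $\mathsf{OPT}$ is the distance of the best candidate. The optimal factor is $\alpha=3$, but the algorithms that attain it return to the whole class many times. Selecting among the winners of earlier selections multiplies the factors, so $k$ phases give only $3^k$.

We determine the optimal factor when dismissed candidates cannot be examined again. If the candidates arrive in a stream, it is $5$. Our algorithm attains this factor on arbitrary domains with the optimal $O(\log n/\epsilon^2)$ samples, while holding $\tilde O(\log^3 n/\epsilon^5)$ candidates. Every smaller factor requires $\Omega(n)$ memory. For tournaments with $k$ phases and polylogarithmic messages, the optimal factor is $2^{k+1}-1$. In particular, two phases cost exactly $7$.

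## 1 Introduction

Hypothesis selection asks which member of a finite class $\mathcal H=\{H_1,\dots,H_n\}$ best explains a sample from an unknown distribution $P$. Let $\mathsf{OPT}$ be the smallest total variation (TV) distance between $P$ and a member of $\mathcal H$. With $O(\log n/\epsilon^2)$ samples, the minimum distance estimate finds a member within $3\,\mathsf{OPT}+\epsilon$ of $P$ [Yat85, DL01]. No smaller factor is possible with a sample size independent of the domain [BKM19, AACS26].

Aliakbarpour, Bun and Smith [ABS24] were the first to attain the factor $3$ in almost linear time. Their Remark 4 observes that selection composes badly: choosing among the winners of earlier selections turns $3$ into $9$. That remark concerns confidence amplification, which has since been handled by avoiding composition [Zou26, AAC+26]. All of these algorithms consult the entire class repeatedly. They do not apply when the class is too large to keep, or is divided among machines. This raises the following question:

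*What is the optimal factor $\alpha$ when a hypothesis, once dismissed, cannot be examined again?*

We answer it for streams and for tournaments. In one pass over the hypotheses, polylogarithmic memory suffices for $\alpha=5$, and any smaller factor requires linear memory. As far as we know, the only constant-factor method previously available in this setting was iterated selection, which holds $n^{\Omega(1)}$ hypotheses. In a tournament with $k$ phases, we improve $3^k$ to $2^{k+1}-1$ and prove that this is optimal. Table 1 summarizes the results.

**Applications.** A training run may produce many generative models, of which only a few can be saved for comparison on held-out data. In the cover method, $\mathcal H$ is a net that is often easy to enumerate but too large to store. Tournaments arise when either kind of class is split among machines.

**Why one cannot keep the best so far.** The distance from a single hypothesis to $P$ cannot be estimated from a sample whose size is independent of the domain. The usual substitute, the score $W(H_i)$ of [MS08, ABS24], depends on every other hypothesis, including those that have not yet arrived. A hypothesis must therefore be released before its score is known.

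Table 1: All listed algorithms use $O(\log n/\epsilon^2)$ samples for constant $k$ and $\delta$. The last column takes $\epsilon$ constant.

| Result | Setting | $\alpha$ | Memory or message size |
|---|---|---|---|
| [DL01, MS08, ABS24, Zou26, AAC+26] | unrestricted | $3$ | $n$ hypotheses |
| Iterated selection | one pass | $3^k$ | $O(n^{1/k})$ hypotheses |
| This work: Theorem 5 | one pass | $5$ | $O(\log^3 n)$ hypotheses |
| This work: Theorem 7 | one pass | $<5$ | $\Omega(n)$ necessary |
| Iterated selection | $k$ phases | $3^k$ | one hypothesis |
| This work: Theorem 6 | $k$ phases | $2^{k+1}-1$ | $\mathrm{polylog}(n)$ |
| This work: Theorem 8 | $k\ge2$ phases | $<2^{k+1}-1$ | $\tilde\Omega(n^{1/(k-1)})$ necessary |

### 1.1 Problem Setup

All distributions have densities with respect to a common measure on a domain $\mathcal X$. The hypotheses and their order are arbitrary, but are fixed before the sample is drawn. The algorithm knows $n$ and has no information about $\mathsf{OPT}$. As in [AACS26, AAC+26], it has three unit-cost operations:

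1. Draw a sample from $P$.
2. Draw a sample from a hypothesis that it currently holds.
3. Evaluate the density of such a hypothesis at a point.

**Definition 1.1** (Proper learner). *An $(\alpha,\epsilon,\delta)$-proper learner returns $\hat H\in\mathcal H$ such that $\|\hat H-P\|_{\rm TV}\le\alpha\cdot\mathsf{OPT}+\epsilon$ with probability at least $1-\delta$, for all $\mathcal H$ and $P$.*

**Definition 1.2** (One pass). *A one-pass learner receives $H_1,\dots,H_n$ in order. It holds at most $m$ of them at a time, together with their indices and some working memory. A released hypothesis is lost.*

**Definition 1.3** (Tournament). *A $k$-phase tournament runs on a rooted tree whose $n$ leaves all have depth $k$. Leaf $i$ sends $H_i$ to its parent. Every other non-root node sends its parent $b$ bits and at most $m$ of the hypotheses it received, with their indices. The root produces the output. All nodes see the sample, know the received hypotheses completely, and may perform arbitrary computation.*

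**Remark 1.** Our one-pass algorithm counts working memory in words, each holding a number or a domain point. The lower bound counts it as $b$ bits. It also grants the learner unlimited computation, free storage of the sample, and complete descriptions of the held hypotheses. On the lower-bound instances the densities take $O(1)$ values, so each number that our algorithm retains needs only logarithmically many bits.

### 1.2 Main theorems

We first state the results informally.

**Theorem 2.** *There is a one-pass $(5,\epsilon,\delta)$-proper learner that uses $O(\log(n/\delta)/\epsilon^2)$ samples. Its memory and its time per hypothesis are $\mathrm{poly}(\log(n/\delta)/\epsilon)$. For every $\alpha<5$, a one-pass learner with domain-independent sample size needs $m+b=\Omega(n)$.*

**Theorem 3.** *Fix $k\ge2$. On every tree of depth $k$, some tournament attains $\alpha=2^{k+1}-1$ with $O(\log(n/\delta)/\epsilon^2)$ samples and messages of size $\mathrm{poly}(\log(n/\delta)/\epsilon)$. On some such trees, any smaller factor with domain-independent sample size needs messages of size $\tilde\Omega(n^{1/(k-1)})$.*

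The formal versions are Theorem 5 (Appendix A), Theorem 6 (Appendix B), and Theorems 7 and 8 (Appendix C). The sample size is optimal even without memory constraints (see [KST26, §1.1]). The lower bounds hold for constant $\epsilon$ and $\delta$, and for up to a constant times $\sqrt{|\mathcal X|}$ samples.

We have not optimized the polynomial factors in memory and time. We also leave open the optimal factor for two or more passes.

**Remark 4.** Together, the theorems separate streaming from merging. A summary of polylogarithmic size preserves the factor $5$ along the whole stream. However, no summary of size $n^{o(1)}$ that can be merged along arbitrary trees, in the sense of [ACH+13], preserves any constant factor.

### 1.3 Other related work

Memory-bounded hypothesis selection was introduced in [ABS23]. There the *samples* form the stream, and every hypothesis remains available. Our one-pass model is the analogue of streaming best-arm identification [AW20]. That problem differs in that the quality of one arm can be estimated in isolation.

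Improper learners attain $\alpha=2$ by finding a distribution that is at least as close to every hypothesis as $P$ is [BKM19, BBK+21]. Recent algorithms [Zou26, KST26, AAC+26] obtain guarantees of this kind from weighted quantiles of the whole class, using multiplicative weights with one sample per round. They are the closest predecessors of our algorithm, and we borrow their use of the sample.

Passing each arrival through a cascade of online learners is an idea from online boosting [BKL15]. Our density update resembles that of [HR10]. The lower bounds extend the hidden spikes of [BKM19, AACS26] to several scales, and use the standard information-theoretic argument for the Index problem [KNR99].

## 2 Preliminaries

**Notation:** We use one symbol for a distribution and its density, and abbreviate $\|\cdot\|_{\rm TV}$ to $\|\cdot\|$. We fix an index $i^*$ with $\|H_{i^*}-P\|=\mathsf{OPT}$. A nonnegative function $G$ with $\int G\le1$ is treated as a distribution by putting its missing mass on an extra point. For a distribution $H$ on $\mathcal X$, we then have $\|H-G\|=\int(H-G)_+$.

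**Scheffé sets and semi-distances:** For such a pair, let $S=\{x\in\mathcal X:H(x)>G(x)\}$. Following [ABS24], define
$$w_G(H)=|H(S)-P(S)|,\qquad w_H(G)=|G(S)-P(S)|.$$
Since $\|H-G\|=H(S)-G(S)$,
$$w_G(H)\le\|H-P\|,\qquad w_H(G)\le\|G-P\|,\qquad \|H-G\|\le w_G(H)+w_H(G).\tag{1}$$

**Dyadic intervals:** In the algorithms we repeat the last hypothesis until $n\ge2$ is a power of two. A dyadic interval is a set of indices $(j2^\ell,(j+1)2^\ell]\subseteq[n]$. These intervals form a binary tree.

**The envelope:** Let $M_t(x)=\max_{i\le t}H_i(x)$, with $M_0=0$. Note that $\int M_n\le n$.

## 3 Overview of our techniques

We ignore additive errors in this section.

### 3.1 Background: Anchors

Call a distribution $G$ an *anchor* for $H$ if $\|H-G\|\le\|H-P\|$. This is the condition introduced in [BKM19], and it implies $\|G-P\|\le2\|H-P\|$. One anchor can stand in for many released hypotheses. Since the output must belong to $\mathcal H$, we keep one of those hypotheses with the anchor and call it the *champion*.

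### 3.2 The algorithm with $\alpha=5$

**From anchors to the factor 5:** Suppose that $H$ has been released and its anchor $G$ is still stored. When $H'$ arrives, we compare it with $G$. By (1),
$$\|H-H'\|\le\|H-G\|+w_{H'}(G)+w_G(H').$$
All three terms can be observed. They are at most $\|H-P\|$, $2\|H-P\|$ and $\|H'-P\|$, respectively. Thus every pair of hypotheses certifies that one of the two is at distance at least $\|H-H'\|/4$ from $P$. The hypothesis with the smallest certified distance is within $4\,\mathsf{OPT}$ of $H_{i^*}$.

**Producing few anchors:** We maintain densities $Q_1,\dots,Q_s$, one for each sample point $X_r$, and use their average as the anchor. An arriving hypothesis visits them in order, carrying a weight. The weight grows when $X_r$ favors the hypothesis over $Q_r$, and it serves as the probability of updating the next density. The history of $Q_r$ therefore depends only on $X_1,\dots,X_{r-1}$, which gives the optimal sample size. The potential $\sum_r\ln Q_r(X_r)$ controls the number of updates.

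**Removing the dependence on the domain:** This potential is unbounded, because the hypotheses may concentrate more and more sharply around the sample. We run a separate copy on each dyadic interval. A copy ignores the sample points at which the arriving density is far from the envelope at the start of the interval.

Ignoring such a point is harmless if some other hypothesis is much larger there, since a hypothesis has little mass where it lies far below $M_n$. At each point, at most one interval of each length lacks this justification. Hence only $O(\log n/\epsilon)$ copies need to be kept.

### 3.3 Tournaments with $\alpha=2^{k+1}-1$

Each node computes anchors for the anchors it receives. After $j$ phases, some anchor is within $2^j\,\mathsf{OPT}$ of $P$, and its champion is within $(2^j-1)\,\mathsf{OPT}$ of it. Adding these distances gives the claimed factor.

### 3.4 The lower bounds

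We hide $H_{i^*}$ among many hypotheses that look alike even in the presence of the sample. A later participant learns the sign of the discrepancy between $P$ and the current estimate, mixed with many random signs. Its best new estimate moves mostly where there was no discrepancy, so the distance to $P$ doubles. The new signs would identify $H_{i^*}$, but $H_{i^*}$ has already been dismissed.

## A One-pass algorithm with $\alpha=5$

For a parameter $\eta\le1/20$, set
$$\lambda=\ln(32n^3/\delta),\qquad s=\lceil\lambda/\eta^2\rceil,\qquad K=n/\eta,\qquad \Lambda=\ln(K/\eta^2)+1.$$
The algorithm draws $X_1,\dots,X_s$ from $P$ and maintains the numbers $M_t(X_r)$. It draws a second sample of size $s$, which is used only to estimate semi-distances. The estimates are denoted by $\hat w$.

A dyadic interval $I=(a,a']$ is *finished* at time $t$ if $a'\le t$. A finished interval is *exposed* at $x$ at time $t$ if
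$$M_{a'}(x)>K\,M_a(x)\qquad\text{and}\qquad M_{a'}(x)\ge M_t(x)/K.$$
It is *heavy* if $|I|\ge2$ and it is exposed at $X_r$ for more than $\eta s$ indices $r$. Every other finished interval is *light*. The maximal light intervals at time $n$ are called *final*. They partition $[n]$, because singletons are light.

---

**Algorithm 1** One-pass selection.

For $t=1,\dots,n$:

1. Open every dyadic interval that starts at $t$. Give it its own functions $Q_1=\dots=Q_s=0$, and store the numbers $M_{t-1}(X_r)$ with it.
2. For every stored anchor $G$, set $\tilde W(G)\leftarrow\max\{\tilde W(G),\hat w_{H_t}(G)\}$. Let $u_t$ be the largest $\hat w_G(H_t)$ over these anchors, or $0$ if there are none.
3. For every dyadic $I\ni t$:
   - Let $G_{I,t}=\mathrm{ANCHOR}(I,H_t)$. If this anchor is new, store it with $I$ and set $\tilde W(G_{I,t})=0$.
   - Let $\tilde W_I(H_t)$ be the maximum of $u_t$ and an estimate of $\|H_t-G_{I,t}\|$.
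   - Among the hypotheses assigned to this anchor, keep the one with the smallest $\tilde W_I$ as its champion.
4. Store the numbers $M_t(X_r)$ with each interval that ends at $t$. Delete every interval whose parent is light, together with its anchors.
5. Release every hypothesis that is neither a champion nor needed to evaluate a stored function.

Among the anchors $G$ of final intervals $I$, find one whose champion $H$ minimizes $\max\{\tilde W_I(H),\tilde W(G)/2\}$. Output that champion.

---

**Algorithm 2** $\mathrm{ANCHOR}(I,H)$, for $I=(a,a']$.

1. If $|I|=1$, return $H$.
2. Set $G\leftarrow\frac1s\sum_rQ_r$ and $p\leftarrow1/n$.
3. For $r=1,\dots,s$:
   - Let $S=\{x:H(x)>Q_r(x)\}$. Compute $q\in[0,1]$ with $Q_r(S)\le q\le Q_r(S)+\eta$.
   - Let $v=1$ if $X_r\in S$ and $M_a(X_r)/K\le H(X_r)\le K M_a(X_r)$. Otherwise let $v=0$.
   - Let $y=\eta(v-q)-5\eta^2$.
   - With probability $p$, perform the *update*
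   $$Q_r\leftarrow(1-\eta^2)\,\frac{1+\eta\mathbf 1_S}{1+\eta q}\,Q_r+\eta^2H.$$
   - Set $p\leftarrow p(1+y)$. If $p>1$, declare $H$ *exceptional* and return $H$.
4. Return $G$, the average taken before these updates.

---

An update preserves $\int Q_r\le1$, since $q\ge Q_r(S)$. The updated function is at most $(1+\eta)H$ on $S$, and at most its old value off $S$. So $Q_r$ is at most twice the maximum of the hypotheses that have updated it.

Each interval keeps a log of its updates, recording $r$, $q$ and the index of $H$. A non-exceptional anchor is stored as a position in this log, and is evaluated at a point by replaying the log.

**Theorem 5.** *For $\epsilon,\delta\in(0,1)$, Algorithm 1 with $\eta=\epsilon/62$ is a one-pass $(5,\epsilon,\delta)$-proper learner. It uses $O(\log(n/\delta)/\epsilon^2)$ samples from $P$, holds*
$$m=O\big(\epsilon^{-5}\log n\,\log(n/\epsilon)\,\log(n/\delta)\big)$$
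*hypotheses, uses $O(m)$ words, and runs in time $n\cdot\mathrm{poly}(m)$.*

*Proof.* We first deal with estimation errors, then bound the resources, and finally bound the distance of the output. For the analysis, we let every interval run to its end, whether or not it is deleted.

**Estimates.** The algorithm estimates at most $4n^3s$ integrals. Each integrand is at most twice the sum of the hypotheses that define it. We estimate each integral to within $\eta/4$ by Fact D.1, using only those hypotheses and fresh randomness. To obtain $q$, we add $\eta/4$, round up to a multiple of $\eta/4$, and truncate at $1$. The other estimates are rounded to the same grid.

In the analysis, we replace any estimate that misses its tolerance by the exact integral. With failure probability $\delta/(16n^3s)$ per estimate, this alters the run with probability at most $\delta/4$. The replacement does not change which variables an estimate depends on.

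There are at most $n^2$ pairs $(I,t)$ with $t\in I$, and the anchors $G_{I,t}$ do not depend on the second sample. By Hoeffding's inequality, that sample estimates $P$ to within $\eta$ on all of the at most $n^3$ relevant Scheffé sets, except with probability $2n^3e^{-2\lambda}\le\delta/4$. All estimated distances and semi-distances are then accurate to within $2\eta$.

We use three lemmas, proved in Sections A.1–A.3. Let $I(t)$ be the final interval that contains $t$, and write $G_t=G_{I(t),t}$.

**Lemma A.1.** *At all times, $O(\log n/\eta)$ intervals are stored. No final interval is ever deleted. The stored numbers determine which intervals to delete and which are final.*

**Lemma A.2.** *With probability at least $1-\delta/4$, in every interval the numbers $N_{\rm up}$ of updates and $N_{\rm ex}$ of exceptional hypotheses satisfy $N_{\rm ex}+\eta^2N_{\rm up}\le3\Lambda s$.*

**Lemma A.3.** *With probability at least $1-\delta/4$, every $t\in[n]$ satisfies $\|H_t-G_t\|\le\|H_t-P\|+12\eta$.*

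**Memory and running time.** An interval needs $O(N_{\rm up}+N_{\rm ex}+1)$ anchors and hypotheses, and $O(s)$ further words. By Lemmas A.1 and A.2, the total is $O(\Lambda s\log n/\eta^3)$, which is the stated $m$. We stop with an arbitrary output if the bound of Lemma A.2 is exceeded, so the memory bound always holds. Each arrival requires $O(m)$ integrals, and each integral takes $\mathrm{poly}(m)$ time.

**The output is close to $P$.** With probability at least $1-\delta$, none of the four failure events occurs. Using the final values of $\tilde W$, define
$$c_t=\max\{\tilde W_{I(t)}(H_t),\ \tilde W(G_t)/2\}.$$
By the choice of champions, the output $\hat H$ minimizes $c_t$ over all $t\in[n]$.

Lemma A.3 gives $\|H_{i^*}-G_{i^*}\|\le\mathsf{OPT}+12\eta$, and hence $\|G_{i^*}-P\|\le2\,\mathsf{OPT}+12\eta$. By (1), it follows that $c_{i^*}\le\mathsf{OPT}+14\eta$.

Now let $t<t'$. By Lemma A.1, the anchor $G_t$ was stored when $H_{t'}$ arrived. Therefore
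$$\|H_t-H_{t'}\|\le\|H_t-G_t\|+w_{H_{t'}}(G_t)+w_{G_t}(H_{t'})\le3c_t+c_{t'}+6\eta.$$
Whichever of $\hat H$ and $H_{i^*}$ arrived first, we get $\|\hat H-H_{i^*}\|\le4c_{i^*}+6\eta$. Thus $\|\hat H-P\|\le5\,\mathsf{OPT}+62\eta$. $\square$

### A.1 Proof of Lemma A.1

The envelope $M_t$ is nondecreasing in $t$. So a light interval stays light, and the parent of a heavy interval is heavy or unfinished.

Two disjoint intervals cannot be exposed at the same point at the same time. Indeed, suppose that $(a_2,a_2']$ is exposed at $x$ and that $a_1'\le a_2$. Then
$$M_{a_1'}(x)\le M_{a_2}(x)<M_{a_2'}(x)/K\le M_t(x)/K,$$
so $(a_1,a_1']$ is not exposed at $x$.

Consequently, there are at most $1/\eta$ heavy intervals of each length. There is also at most one opened but unfinished interval of each length. After Step 4, every stored interval other than $[n]$ is a child of one of these. This gives the count.

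The parent of a final interval is heavy at time $n$, so it was never light. Hence final intervals are never deleted. Heavy and unfinished intervals are not deleted either, so the numbers needed to test a parent in Step 4 are available. At time $n$, the final intervals are exactly the stored intervals that are light. $\square$

### A.2 Proof of Lemma A.2

Fix $I=(a,a']$ and the sample.

**A potential for each $r$.** Let $\mu=M_a(X_r)$, and first suppose that $\mu>0$. Let $\psi$ be $\ln(Q_r(X_r)/\mu)$, truncated to $[-\Lambda,\Lambda]$. We claim that an update of $Q_r$ changes $\psi$ by at least
$$g:=\eta(v-q)-2\eta^2=y+3\eta^2.$$

The update multiplies $Q_r(X_r)$ by at least $e^g$. This follows from $\ln(1-\eta^2)\ge-\frac32\eta^2$, $\ln(1+\eta)\ge\eta-\frac12\eta^2$ and $\ln(1+\eta q)\le\eta q$. It remains to check the truncation.

- If $v=0$, then $g<0$, and truncation cannot enlarge a decrease.
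- If $v=1$ and $Q_r(X_r)\ge e^{-\Lambda}\mu$, then $Q_r(X_r)<H(X_r)\le K\mu$. So $\psi$ is not truncated, and $\psi+g\le\ln K+\eta\le\Lambda$.
- If $v=1$ and $Q_r(X_r)<e^{-\Lambda}\mu$, then $\psi=-\Lambda$. The updated value is at least $\eta^2H(X_r)\ge\eta^2\mu/K=e^{1-\Lambda}\mu$. So $\psi$ increases by at least $1\ge g$.

This proves the claim. Hence the values of $g$ over all updates of $Q_r$ sum to at most $2\Lambda$. The same holds if $\mu=0$, because then $v=0$ always.

Below, sums and products range over all iterations of the loop in Algorithm 2 that are executed for $I$. Let $p$ be the weight at the start of an iteration, and let $\chi$ indicate whether the iteration performs an update. Summing over $r$ gives
$$\sum\chi y\le2\Lambda s-3\eta^2N_{\rm up}.\tag{2}$$

**The weights telescope.** For one hypothesis, the sum of $py$ equals its last weight minus $1/n$. The last weight is positive, and it exceeds $1$ for an exceptional hypothesis. Thus
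$$\sum py\ge N_{\rm ex}-1.\tag{3}$$

**Comparing the two sums.** Both $p$ and $y$ are determined before $\chi$ is drawn. The conditional mean of $(1-\chi y)e^{py}$ is therefore $(1-py)e^{py}\le1$. By Markov's inequality, $\prod(1-\chi y)e^{py}\le e^\lambda$ except with probability $e^{-\lambda}$.

Since $|y|\le\frac54\eta$, we have $\ln(1-y)\ge-y-2\eta^2$. Taking logarithms gives
$$\sum py-\sum\chi y-2\eta^2N_{\rm up}\le\lambda.$$
With (2) and (3), this yields $N_{\rm ex}+\eta^2N_{\rm up}\le2\Lambda s+\lambda+1\le3\Lambda s$. A union bound over fewer than $2n$ intervals completes the proof. $\square$

### A.3 Proof of Lemma A.3

Fix a dyadic interval $I=(a,a']$ and $t\in I$, and write $H=H_t$. Let $Q_1,\dots,Q_s$ be the functions of $I$ just before $H$ arrives. Put
$$S_r=\{H>Q_r\},\qquad R=\{H\ge M_n/K\}.$$
The set $R$ is deterministic, and $H(\mathcal X\setminus R)\le\int M_n/K\le\eta$.

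**Concentration.** Condition on the internal randomness of the algorithm. Whether a hypothesis reaches iteration $r$, and its weight there, depend only on the earlier iterations. An update of $Q_r$ does not use $v$. By induction on $r$, the entire history of $Q_r$ is therefore a function of $X_1,\dots,X_{r-1}$.

The Azuma–Hoeffding inequality now shows that, except with probability $e^{-2\lambda}$,
$$\frac1s\sum_r\mathbf 1[X_r\in S_r\cap R]\ge\frac1s\sum_rP(S_r\cap R)-\eta.\tag{4}$$
So (4) holds for all pairs $(I,t)$ with probability at least $1-\delta/4$. Assume this, and take $I=I(t)$. If Algorithm 2 returned $H$ itself, there is nothing to prove. Otherwise, let $v_r,q_r,y_r$ be its values in iteration $r$.

**Few points of $R$ are ignored.** Suppose that $X_r\in S_r\cap R$ but $v_r=0$. At $X_r$ we have $H\ge M_n/K\ge M_a/K$, so it must be that $H>KM_a$. Since $M_{a'}\ge H$, the interval $I$ is exposed at $X_r$ at time $n$.

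As $I$ is light and is not a singleton, this happens for at most $\eta s$ indices. By (4),
$$\frac1s\sum_rv_r\ge\frac1s\sum_rP(S_r\cap R)-2\eta.\tag{5}$$

**The distance to the anchor.** The last weight is at most $1$, so $\sum_r\ln(1+y_r)\le\ln n\le\eta^2s$. Since $\ln(1+y_r)\ge y_r-2\eta^2$, we get $\frac1s\sum_r(v_r-q_r)\le8\eta$. By convexity, the bound $Q_r(S_r)\ge q_r-\eta$, and (5),
$$\begin{aligned}
\|H-G_t\|&\le\frac1s\sum_r\big(H(S_r)-Q_r(S_r)\big)\le\frac1s\sum_r\big(H(S_r)-v_r\big)+9\eta\\
&\le\frac1s\sum_r\big(H(S_r\cap R)-P(S_r\cap R)\big)+12\eta\le\|H-P\|+12\eta.\qquad\square
\end{aligned}$$

## B Tournaments with $\alpha=2^{k+1}-1$

**Theorem 6.** *For every tree of depth $k$, there is a tournament that is a $(2^{k+1}-1,\epsilon,\delta)$-proper learner. It uses $O(k4^k\log(nk/\delta)/\epsilon^2)$ samples and has $m,b\le(2^k\log(nk/\delta)/\epsilon)^{O(k)}$.*

*Proof.* Take $\eta=\epsilon/(12\cdot2^{k+1})$ and confidence parameter $\delta/k$. Each height of the tree uses fresh samples.

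**Messages.** A message is a list of pairs $(H,G)$, where $H\in\mathcal H$ and $G$ is a distribution. Leaf $i$ sends $(H_i,H_i)$.

An internal non-root node runs Algorithm 1 on the list of distributions $G$ that it received. It collects the anchors $G'$ assigned to them in the final intervals. It completes each $G'$ to a distribution on $\mathcal X$ by adding a multiple of the first list member. This does not increase any of the distances $\int(G-G')_+$. It then pairs each $G'$ with the nearest received hypothesis and sends these pairs. A node whose run exceeds the memory bound sends nothing.

No node sends more pairs than it receives, so all lists have length at most $n$. Let $m_0$ be the memory bound of Algorithm 1 with these parameters. A node sends at most $m_0$ anchors. Each is described by at most $m_0+1$ received distributions and $\mathrm{poly}(m_0)$ bits. The bounds on $m$ and $b$ follow by induction on the height.

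**An invariant.** Let $\tau=\mathsf{OPT}+12\eta$. Suppose that Lemmas A.2 and A.3 hold at the ancestors of leaf $i^*$. We claim that its ancestor at height $j<k$ sends a pair $(H,G)$ with
$$\|G-P\|\le2^j\tau-12\eta,\qquad\|H-G\|\le(2^j-1)\tau.$$
This holds for $j=0$. Given such a pair at height $j-1$, Lemma A.3 supplies an anchor $G'$ with $\|G-G'\|\le2^{j-1}\tau$. Both bounds for $G'$ follow from the triangle inequality.

**The root.** Fix one Scheffé set for each pair of received distributions. Let $W(G)$ be the largest semi-distance of $G$ on its sets. The root estimates each $W(G)$ to within $\eta$. It outputs the hypothesis $H$ of a pair that minimizes $\|H-G\|+\hat W(G)$.

Let $(H^*,G^*)$ be the pair given by the invariant at height $k-1$. By (1), we have $\|G-P\|\le W(G)+2\|G^*-P\|$ and $W(G^*)\le\|G^*-P\|$. Hence
$$\begin{aligned}
\|H-P\|&\le\|H-G\|+W(G)+2\|G^*-P\|\\
&\le\|H^*-G^*\|+3\|G^*-P\|+2\eta\le(2^{k+1}-1)\tau.
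\end{aligned}$$
This is at most $(2^{k+1}-1)\,\mathsf{OPT}+\epsilon$. Each of the $k$ ancestors fails with probability at most $\delta/k$. $\square$

## C Lower bounds

Throughout this section, $1\le m\le n$ and $s$ denotes the learner's sample size.

**Theorem 7.** *For every $\alpha<5$ there are $c,\epsilon>0$ with the following property. Let $n\ge1/c$ and $N\ge(s^2+\ln n)/c$. Every one-pass $(\alpha,\epsilon,1/3)$-proper learner on a domain of size $2N$ has $m+b\ge cn$.*

**Theorem 8.** *For every $k\ge2$ and $\alpha<2^{k+1}-1$ there are $c,\epsilon>0$ with the following property. Consider the tree of depth $k$ whose root has two children and whose other internal nodes have $d$ children, so that $n=2d^{k-1}$. Let $N\ge(s^2+\ln n)/c$. Every tournament on this tree that is an $(\alpha,\epsilon,1/3)$-proper learner on a domain of size $2N$ has $b+m\ln(en/m)\ge cd$.*

The dependence on $d$ is tight up to a logarithmic factor. With $m=d$, the lowest internal nodes can forward everything, which saves a phase.

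### C.1 The hard instances

**Columns.** Let $\mathcal X=[N]\times\{\pm1\}$. We describe an instance by a random vector $(F_P,F_1,\dots,F_n)$, called a *column*. Its entries will lie in a finite set that depends only on $\alpha$ and $k$. Choose a constant $\theta>0$ such that all entries have absolute value at most $1/\theta$. Draw an independent column for each $x\in[N]$, and set
$$H_i(x,\pm1)=\frac{1\pm\theta F_i(x)}{2N},\qquad P(x,\pm1)=\frac{1\pm\theta F_P(x)}{2N}.$$
Then $\|H_i-P\|=\frac\theta{2N}\sum_x|F_i(x)-F_P(x)|$.

Fix $\alpha'$ strictly between $\alpha$ and the claimed threshold. Each instance will have a planted index $\iota$, for which $\mathbf E|F_\iota-F_P|$ is a positive constant. Call $i$ *bad* if $\mathbf E|F_i-F_P|\ge\alpha'\,\mathbf E|F_\iota-F_P|$. If $\epsilon$ and $c$ are small enough, Hoeffding's inequality and a union bound show that, with probability at least $0.99$, no bad index is a valid output.

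**Signs in place of samples.** Attach to each column a sign $\sigma_x\in\{\pm1\}$ with conditional mean $\theta F_P(x)$. Choose $s$ uniform positions $x$ and report the pairs $(x,\sigma_x)$. Unless a position repeats, this simulates $s$ samples from $P$. A repetition has probability at most $s^2/N\le0.01$.

We may therefore give the algorithm the whole vector $\sigma$ in place of a sample. It must then avoid bad indices with probability at least $0.64$. Our bounds below hold for every fixing of its random coins.

The law of a sign is determined by its mean. So for any variables $A,B$ generated with a column,
$$\mathbf E[F_P\mid A,B]=\mathbf E[F_P\mid A]\quad\Longrightarrow\quad\text{the sign is independent of $B$ given $A$.}\tag{6}$$

**Lemma C.1** (Doubling). *For every $k\ge1$ and rational $\rho\in(0,1)$, there are random variables $D_0,\dots,D_k$ and $\Delta_1,\dots,\Delta_k$ that take finitely many rational values and are each nonzero with probability at most $\rho$. They satisfy $\mathbf E|D_0|=1$ and, for $j\ge1$,*
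$$\Delta_j=\mathbf E[D_{j-1}\mid\Delta_j],\qquad D_j=D_{j-1}-\Delta_j,\qquad\mathbf E|\Delta_j|=\mathbf E|D_{j-1}|,\qquad\mathbf E|D_j|\ge(2-2\rho)^j.$$

*Proof.* Let $U$ be uniform on $[0,1]$, and let $p_j=\rho^{k+1-j}$. Let $D_0=\pm\mathbf 1[U\le p_0]/p_0$, with a fair random sign. Define
$$\Delta_j=\frac{\mathbf E|D_{j-1}|}{p_j}\,\mathbf 1[U\le p_j]\,\mathrm{sgn}(D_{j-1}),\qquad D_j=D_{j-1}-\Delta_j,$$
where $\mathrm{sgn}(0)$ is a fresh fair sign. Both variables vanish when $U>p_j$, and $\mathbf E|\Delta_j|=\mathbf E|D_{j-1}|$.

Reversing all the fair signs negates all the $D_j$ and $\Delta_j$. Hence $\Pr[\Delta_j>0]=p_j/2$ and $\mathbf E[D_{j-1}\mathbf 1[\Delta_j>0]]=\mathbf E|D_{j-1}|/2$. The case $\Delta_j<0$ is symmetric, and $D_{j-1}=0$ when $\Delta_j=0$. This proves the first identity.

When $U>p_{j-1}$, we have $|D_j|=|\Delta_j|$. When $U\le p_{j-1}$, we have $|D_j|\ge|D_{j-1}|-|\Delta_j|$. Each of these two events contributes at least $(1-\rho)\mathbf E|D_{j-1}|$ to $\mathbf E|D_j|$. $\square$

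We call the tuple of these variables a *gadget*. Note that $\mathbf E[D_j\mid\Delta_j]=0$.

**Lemma C.2** (Hiding). *Let $V,Y_1,\dots,Y_d,Y'$ take finitely many values, with $Y_1,\dots,Y_d,Y'$ i.i.d. given $V$. Let $T$ be a function of $(V,Y_1,\dots,Y_d)$ that takes at most $e^\beta$ values and determines a set $J\subseteq[d]$ of size at most $m$. Let $i$ be uniform on $[d]$ and independent of all these variables. Then the laws of $(V,T,Y_J,Y_i)$ and $(V,T,Y_J,Y')$ have TV distance at most*
$$\gamma:=m/d+\sqrt{\beta/(2d)}.$$

*Proof.* Condition on $V$, and let $\nu$ be the law of $Y'$. Conditioned on a value of $T$ that has probability $\pi$, the law of $(Y_1,\dots,Y_d)$ has KL divergence $\ln(1/\pi)$ from $\nu^d$. Apply the chain rule to condition on $Y_J$, and then use superadditivity of divergence from a product measure. Averaging over $T$ gives
$$\mathbf E\sum_{j\notin J}\mathrm{KL}\big(\mathrm{Law}(Y_j\mid T,Y_J)\,\big\|\,\nu\big)\le\mathbf E\ln(1/\pi)\le\beta.$$
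The event $i\in J$ has probability at most $m/d$. By Pinsker's and Jensen's inequalities, its complement contributes at most $\sqrt{\beta/(2d)}$ to the TV distance. $\square$

In both applications, $T$ consists of $b$ bits and the indices of at most $m$ hypotheses. So we can take $\beta=b+m\ln(en/m)$.

### C.2 Proof of Theorem 7

Let $d=n-1$. In each column, take independent copies of the gadget with $k=2$. They are labelled by the superscripts $0,1,\dots,d$, and there is one further, primed copy. Set $F_i=-\Delta_1^i$ for $i\in[d]$. Let $\iota$ be uniform on $[d]$ and common to all columns. We consider three ways to complete a column.

| World | $F_n$ | $F_P$ |
|---|---|---|
| $\mathcal A$ | $\Delta_2^\iota-\Delta_1'$ | $D_1^\iota$ |
| $\mathcal A'$ | $\Delta_2^0-\Delta_1'$ | $D_1^0$ |
| $\mathcal B$ | $\Delta_2^0-\Delta_1'$ | $\Delta_2^0+D_1'$ |

**The learner must distinguish $\mathcal A$ from $\mathcal B$.** In $\mathcal A$,
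$$F_P-F_\iota=D_0^\iota,\qquad F_P-F_n=D_2^\iota+\Delta_1'.$$
In $\mathcal B$, for every $i\le d$,
$$F_P-F_n=D_0',\qquad F_P-F_i=\Delta_2^0+D_1'+\Delta_1^i.$$
In each world, the first difference has mean absolute value $1$. Lemma C.1 and Fact D.2 give lower bounds for the second difference that tend to $4+1$ and $2+2+1$, respectively, as $\rho\to0$.

Fix $\rho$ so that both bounds exceed $\alpha'$. In $\mathcal A$, the planted index is $\iota$ and $n$ is bad. In $\mathcal B$, the planted index is $n$ and all others are bad. So the probability of outputting $n$ differs by at least $0.28$ between these worlds.

**The inputs in $\mathcal A'$ and $\mathcal B$ have the same law.** The hypotheses are defined identically in the two worlds. In both, the conditional mean of $F_P$ given $(F_1,\dots,F_d,\Delta_2^0,\Delta_1')$ is $\Delta_2^0$. So the signs have the same conditional law as well.

**The outputs in $\mathcal A$ and $\mathcal A'$ are close.** Let $V=\sigma$. Let $Y_i$ be the vector of values of $F_i$ over all columns, and let $Y'$ be the corresponding vector for $-\Delta_1^0$. Since $\mathbf E[D_1\mid\Delta_1]=0$, in both worlds these vectors are i.i.d. and independent of $(\sigma,\iota)$.

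Given all these variables, the law of $H_n$ in $\mathcal A$ depends only on $(\sigma,Y_\iota)$. In $\mathcal A'$ it depends in the same way on $(\sigma,Y')$.

The output is determined by $\sigma$, $H_n$, and the learner's state $(T,Y_J)$ after $d$ arrivals. Lemma C.2 therefore gives $\gamma\ge0.28$. But if $m+b<cn$, then $\beta\le cn(1+\ln(e/c))$, and so $\gamma<0.28$ when $c$ is small. $\square$

### C.3 Proof of Theorem 8

We first turn the gadget into a chain of labels, one for each height of the tree.

**Lemma C.3.** *For every $\alpha'<2^{k+1}-1$, there are random variables $Z,C_0,\dots,C_k$ with finitely many values and the following properties.*

1. *For $j\ge1$, we have $\mathbf E[Z\mid C_j,C_{j-1}]=C_j$.*
2. *Let $\kappa_j(\cdot\mid z)$ be the law of $C_{j-1}$ given $C_j=z$. Obtain $C_0'$ from $C_k$ by applying $\kappa_k,\dots,\kappa_1$ with fresh randomness. Then $\mathbf E|Z-C_0'|\ge\alpha'\,\mathbf E|Z-C_0|>0$.*

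*Proof.* Rescale the gadget so that its values are integers, of absolute value at most $B_0$. Let $Z$ be uniform on $[L]$ and independent of the gadget. Define
$$C_0=Z-D_0,\qquad C_j=\mathbf E[Z\mid C_{j-1},\Delta_j].$$
Property 1 follows from the tower rule.

If $|Z-C_{j-1}|\le h$ always, then $|C_j-C_{j-1}|\le h$ and so $|Z-C_j|\le2h$. Thus $|Z-C_j|\le B:=2^kB_0$ for all $j$. Call $\min(z,L+1-z)$ the *margin* of $z$. We prove two statements by induction on $j$.

- (i) If $Z$ has margin greater than $2jB$, then $C_j=Z-D_j$.
- (ii) If an integer $z$ has margin greater than $(2j+1)B$, then the event $\{C_j=z\}$ equals $\{Z-D_j=z\}$ and is independent of the gadget.

Statement (i) holds for $j=0$. To deduce (ii) from (i), note that each of the two events forces $Z$ to have margin greater than $2jB$. So they coincide. The second event has probability $1/L$ given any outcome of the gadget, which proves independence.

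Now assume both statements for $j-1$, and let $Z$ have margin greater than $2jB$. Then $z=C_{j-1}=Z-D_{j-1}$ is an integer with margin greater than $(2j-1)B$. By (ii),
$$C_j=z+\mathbf E[D_{j-1}\mid\Delta_j]=z+\Delta_j=Z-D_j.$$
This completes the induction.

It follows that $\kappa_j(\cdot\mid z)$ is the law of $z-\Delta_j$ for every integer $z$ with margin greater than $(2k+1)B$. If $Z$ has margin greater than $(3k+2)B$, the chain from $C_k$ to $C_0'$ stays among such integers. In that case
$$Z-C_0'=D_k+\Delta_1'+\dots+\Delta_k',$$
where the terms are independent and $\Delta_j'$ is distributed as $\Delta_j$. By Lemma C.1 and Fact D.2,
$$\frac{\mathbf E|Z-C_0'|}{\mathbf E|Z-C_0|}\ge\Big(1-\frac{(6k+4)B}L\Big)(1-\rho)^k\sum_{j=0}^k(2-2\rho)^j.$$
Taking $\rho$ small and then $L$ large makes this exceed $\alpha'$. $\square$

*Proof of Theorem 8.* Choose a uniform leaf $\iota$, and let $v_0=\iota,v_1,\dots,v_k$ be its path to the root. For $0\le j<k$, define a world $\mathcal W_j$ by generating each column as follows:

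- Draw $(Z,C_0,\dots,C_k)$ and set $F_P=Z$.
- Give the nodes $v_j,\dots,v_k$ the labels $C_j,\dots,C_k$.
- Label the other nodes from the top down. A node at height $h-1$ independently applies $\kappa_h$ to the label of its parent.
- Let $F_i$ be the label of leaf $i$.

Let $\mathcal E$ be the event that the output is a leaf below $v_{k-1}$.

**The first and last worlds.** In $\mathcal W_0$, take $\iota$ as the planted index. By Property 2, every leaf below the other child of the root is bad. Hence $\mathcal E$ has probability at least $0.64$.

By Property 1 and (6), for each $j\ge1$,
$$\text{the law of $C_{j-1}$ given $C_j$ and the sign is $\kappa_j(\cdot\mid C_j)$.}\tag{7}$$
Applying (7) with $j=k$ shows that, in $\mathcal W_{k-1}$, the labels and signs are independent of $\iota$. So $\mathcal E$ has probability $1/2$ there.

**Consecutive worlds.** Let $1\le j<k$, and condition on the node $v_j$. This also fixes $v_{k-1}$. In $\mathcal W_{j-1}$, let $V$ consist of $\sigma$ and the labels of $v_j$ in all columns. Let $Y_1,\dots,Y_d$ consist of the labels in the subtrees of its $d$ children. Let $i$ be the position of $v_{j-1}$ among these children.

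By (7), the variables $Y_1,\dots,Y_d$ are i.i.d. given $V$, and $i$ is uniform and independent of $(V,Y_1,\dots,Y_d)$.

Given these variables, the labels outside the subtree of $v_j$ can be generated from $(V,Y_i)$ alone. In each column, draw $(C_{j+1},\dots,C_k)$ conditionally on $C_{j-1}$, $C_j$ and the sign, and then apply the kernels to the remaining nodes. If this procedure uses a conditionally independent copy $Y'$ in place of $Y_i$, the resulting labels and signs have exactly their law in $\mathcal W_j$.

Let $T$ consist of the bits and indices sent by $v_j$. Let $J$ be the set of its children that lie above a forwarded hypothesis. The message of $v_j$ is determined by $(T,Y_J)$. The output is determined by that message, $\sigma$, and the outside labels. By Lemma C.2, the probability of $\mathcal E$ changes by at most $\gamma$ from $\mathcal W_{j-1}$ to $\mathcal W_j$.

**Conclusion.** Summing over $j$ gives $(k-1)\gamma\ge0.14$. If $\beta<cd$, then also $m<cd$, and so $\gamma\le c+\sqrt{c/2}$. This is a contradiction when $c$ is small. $\square$

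## D Preliminary facts

**Fact D.1.** *Suppose that $f$ can be evaluated and that $0\le f\le2\sum_{j\in J}H_j$, where $J$ is a nonempty set of held hypotheses. Then $O(|J|^2\eta^{-2}\log(2/\delta'))$ draws from these hypotheses estimate $\int f$ to within $\eta/4$, with probability at least $1-\delta'$.*

*Proof.* Let $\bar H=\frac1{|J|}\sum_{j\in J}H_j$. For $X\sim\bar H$, the ratio $f(X)/\bar H(X)$ lies in $[0,2|J|]$ and has mean $\int f$. Apply Hoeffding's inequality. $\square$

**Fact D.2.** *If $V_0,\dots,V_k$ are independent and each is nonzero with probability at most $\rho$, then $\mathbf E|\sum_jV_j|\ge(1-\rho)^k\sum_j\mathbf E|V_j|$.*

*Proof.* The events "$V_j$ is the only nonzero term" are disjoint. The $j$-th of them contributes at least $(1-\rho)^k\,\mathbf E|V_j|$. $\square$
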